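# On the Annealing Path of the Motzkin–Straus Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric Motzkin–Straus program maximizes $x^\top(A+cI)x$ on the standard simplex, where $A$ is the adjacency matrix of a graph. For sufficiently negative $c$ it is strictly concave and has a single Karush–Kuhn–Tucker (KKT) point. We show that, before concavity is lost, this point can pass through $2^{\Omega(n)}$ supports as $c$ increases, on an unweighted graph with $n$ nodes whose complement has bounded degree. This is optimal up to the constant in the exponent, and it can be arranged in any fixed open interval to the left of an absolute constant. The construction also shows that it is NP-complete to decide whether a given node belongs to the support somewhere in a given interval. Without concavity, unique global maximizers can have $2^{n^{\Omega(1)}}$ supports in every fixed open interval of negative parameters, but only $2^{O(\sqrt n)}$ in $(1-\sqrt2,0)$.

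## 1 Introduction

Let $G$ be a graph with $n$ nodes and adjacency matrix $A$. Motzkin and Straus [1] proved in 1965 that the maximum of $x^\top Ax$ on the standard simplex $\Delta_n$ determines the clique number of $G$. Their program is the case $c=0$ of

$$\max_{x\in\Delta_n}\ f_c(x)=x^\top(A+cI)x. \tag{1}$$

For $0<c<1$, its local maximizers correspond to maximal cliques [2, 3]. For $c$ below a threshold $c^*(G)$, it is strictly concave and has one KKT point $x(c)$. Annealing heuristics [3, 4] move from negative to positive parameters, starting each stage from the previous solution. Mooij and Kryven [5] study a Lotka–Volterra form of this continuation and describe its bifurcations as successive removals of nodes.

Beretta, Torcinovich and Pelillo [6] examine how the generalized KKT points of (1) depend on $c$. They compute this dependence for equitable bipartitions [6, Corollary 2]. They also show that a point which is not a characteristic vector is stationary for at most one $c$ [6, Proposition 6], and ask how far this fact can improve annealing. A natural attempt is to follow the moving point $x(c)$ exactly, changing face when necessary. If nodes only ever left the support, $n-1$ changes would suffice.

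In this paper we show that the worst-case number of changes is $2^{\Theta(n)}$. Inside any fixed open interval to the left of an absolute constant, the support of $x(c)$ can count from $0$ to $2^m-1$ in binary on a graph with $O(m)$ nodes (Theorem 1). On an interval depending on the instance, it can list the outputs of any Boolean circuit (Theorem 2), and detecting whether a given node appears is NP-complete (Theorem 3).

Inside the concave range these movements are necessarily small (Proposition 2). Outside it, the global maximizer can make exponentially many jumps of constant $\ell_1$ size (Theorem 4). Superpolynomially many supports occur in every open interval of negative parameters (Theorem 5), whereas the maximizers are constant on $(0,1)$.

Exponentially long solution paths are known for parametric linear and integer programs [7, 8], the Lasso [9] and support vector machines [10]. Those examples use numerical data on widely separated scales. In (1), the data are zeros and ones, and the parameter acts identically on all nodes. To our knowledge, no superpolynomial lower bound was known in this setting.

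Several ingredients come from earlier work. Symmetric networks with weak feedback imitate feed-forward networks [11]. Circuits have been encoded in the KKT conditions of weighted quadratic programs [12], and chain gadgets have been used to reduce their coefficients [13]. Iterating a sawtooth map is a standard source of oscillations in rectifier networks [14]. Lemma 2 follows Shearer's continued-fraction idea [15], and Theorem 3 is analogous to a result on the simplex method [16]. The main new step is to realize such networks in (1), with $c$ as their input.

## 2 Notation

We write $u_+=\max(u,0)$, coordinatewise for vectors, and $\operatorname{clip}(u)=u_+-(u-1)_+$. A norm without subscript is the maximum norm, and $\|M\|_2$ is the spectral norm of a matrix. The notation $M\succ0$ means that $M$ is positive definite.

Graphs are simple and unweighted. Throughout, $H$ is the complement of $G$, its adjacency matrix is $B$, and

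$$\gamma=1-c.$$

All constructions are described in terms of $H$. By [6, Proposition 2], $x\in\Delta_n$ is a KKT point of (1) if and only if $((A+cI)x)_i\le f_c(x)$ for every $i$, with equality on the support $\operatorname{supp}x$.

## 3 The Annealing Path

**Definition 1.** For $n\ge2$, let $c^*(G)=-\max\{h^\top Ah:\mathbf 1^\top h=0,\ \|h\|_2=1\}$. For $c<c^*(G)$, let $x(c)$ be the unique KKT point of the strictly concave program (1). We call $c\mapsto x(c)$ the *annealing path*. A *breakpoint* is a parameter near which $\operatorname{supp}x(c)$ is not constant.

It is convenient to remove the normalization. Consider the function

$$E_\gamma(y)=\tfrac12y^\top(B+\gamma I)y-\mathbf 1^\top y\qquad(y\ge0)$$

and the system

$$\gamma y_i=\bigl(1-(By)_i\bigr)_+\qquad\text{for every node }i. \tag{2}$$

**Lemma 1.** *Let $\gamma>0$. The map $y\mapsto y/\mathbf 1^\top y$ is a bijection from the solutions of (2) to the KKT points of (1). It maps the minimizers of $E_\gamma$ onto the global maximizers of (1). If $B+\gamma I\succ0$, then $c<c^*(G)$ and (2) has a unique solution, denoted by $y(\gamma)$.*

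*Proof.* Put $M=B+\gamma I=\mathbf 1\mathbf 1^\top-(A+cI)$. For $x\in\Delta_n$, let $q=x^\top Mx=1-f_c(x)>0$. The KKT conditions say that $Mx\ge q\mathbf 1$, with equality on the support. This is (2) for $y=x/q$, and every solution of (2) arises in this way.

The minimum of $E_\gamma$ on the ray through $x$ is $-1/(2q)$, attained at $x/q$. Finally, $h^\top(A+cI)h=-h^\top Mh$ whenever $\mathbf 1^\top h=0$. ∎

Two upper bounds limit what a construction can achieve.

**Proposition 1.** *There are at most $n^22^n$ breakpoints. Each is a root of a nonzero integer polynomial of degree at most $n$ whose coefficients have $O(n\log n)$ bits.*

*Proof.* Fix a non-empty set $S$ and consider the linear system

$$((A+cI)x)_i=\lambda\ \ (i\in S),\qquad x_i=0\ \ (i\notin S),\qquad \mathbf 1^\top x=1.$$

By strict concavity it is nonsingular for $c<c^*(G)$. Cramer's rule expresses $x_i$ for $i\in S$, and $\lambda-(Ax)_i$ for $i\notin S$, as quotients of polynomials of the stated size. Their common denominator does not vanish in this range. Whether $\operatorname{supp}x(c)=S$ therefore depends only on the signs of $n$ numerators. Every breakpoint is a root of a nonzero numerator for some $S$. ∎

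**Proposition 2.** *For $c'<c''<c^*=c^*(G)$, the Euclidean length of the annealing path on $[c',c'']$ is at most*

$$\Bigl(\frac12\log\frac{c^*-c'}{c^*-c''}\Bigr)^{1/2}.$$

*In particular, $x(c)$ and $y(\gamma)$ are continuous.*

*Proof.* Take $c<\tilde c<c^*$, with maximizers $x,\tilde x$, and put $u=c^*-c$, $\tilde u=c^*-\tilde c$. Strong concavity gives

$$f_c(x)-f_c(\tilde x)\ge u\|x-\tilde x\|_2^2,\qquad f_{\tilde c}(\tilde x)-f_{\tilde c}(x)\ge\tilde u\|x-\tilde x\|_2^2.$$

Adding these inequalities, we get

$$\|x-\tilde x\|_2^2\le\frac{u-\tilde u}{u+\tilde u}\bigl(\|\tilde x\|_2^2-\|x\|_2^2\bigr)\le\frac12\log\frac u{\tilde u}\cdot\bigl(\|\tilde x\|_2^2-\|x\|_2^2\bigr).$$

Take square roots, sum over a partition of $[c',c'']$ and apply Cauchy–Schwarz. Both factors telescope, and $\|x\|_2\le1$ on $\Delta_n$. ∎

## 4 Rectifier Networks

The positive part in (2) makes a node act as a rectifier when it is about to enter the support. For example, if $H$ is a star with $k\ge2$ leaves and $\gamma$ is close to $k$, its center has value $(\gamma-k)_+/(\gamma^2-k)$. This is the threshold in [6, Theorem 5], after complementation.

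We will couple many such centers at $\gamma=k+t$. Signals decay exponentially along the network, so they would be overwhelmed by the bias of order $t$ that every center receives. The construction reduces this bias to order $t^2$ in all layers except the input.

**Definition 2.** A *network* of depth $L\ge1$ and integer weight $D\ge1$ consists of disjoint sets of *neurons* $V_0=\{v_0,v_1\},V_1,\dots,V_L$ and integer matrices $W_1,\dots,W_L$. The rows of $W_l$ are indexed by $V_l$ and its columns by $V_{l-1}$. All absolute row and column sums are at most $D$.

An *$\eta$-run on input $\xi$* is a sequence of nonnegative vectors $a^l\in\mathbb R^{V_l}$ such that $\|a^0-(1,1+\xi)\|\le\eta$ and

$$a^l=(W_la^{l-1}+e^l)_+,\qquad\|e^l\|\le\eta\bigl(\|a^{l-1}\|+2^{-L}\bigr)\qquad(1\le l\le L).$$

**Proposition 3.** *There is a polynomial $P$ with the following property. Take a network with $N$ neurons, a number $\eta\in(0,1)$, a multiple $k\ge P(D)/\eta$ of $4D^2$, and an integer $\ell\ge5L$. In time polynomial in $k,N,\ell$, one can construct a graph $H$ whose nodes include the neurons, and a rational $\delta\in(0,k^{-\ell}]$, such that:*

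*(a) $H$ has $O(k^2(DN+\ell))$ nodes and maximum degree at most $3k$, and $\|B\|_2\le5\sqrt k<k$;*

*(b) for every $\xi\in[1,2]$ and $t=\delta/\xi$, the vectors*

$$a^l=(2Dk)^{2l}k^2t^{-1}\,y(k+t)|_{V_l}$$

*form an $\eta$-run on input $\xi$.*

*Proof.* **The graph.** Put $K=2D$. Add a *relay* for every nonzero entry of every $W_l$, and add *tail nodes* $p_1,\dots,p_\ell$. Let $U$ consist of the neurons, relays and tail nodes. Call the relays and the neurons outside $V_0$ *balanced*, and give each balanced node $k-1$ new neighbors, its *balancers*.

All remaining nodes are *helpers*, which are pairwise non-adjacent. Two nodes *share* a helper if they are its only neighbors. For the relay $r$ of an entry $w=W_l(v,u)$, make the following connections.

- If $w>0$, then $u,r$ share $wk/K$ helpers and $r,v$ share $k/K$ helpers.
- If $w<0$, then $u,r$ share $|w|k/K^2$ helpers and $r$ is adjacent to $v$.

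Consecutive nodes in the list $p_1,\dots,p_\ell,v_1$ share one helper. No node has more than $k$ helpers so far. Add helpers of degree one until every balancer and every node of $U$ has exactly $k$ helpers, except that $p_1$ has $k-1$.

The size and degree bounds are immediate. Orient each edge away from its helper end if it has one, otherwise away from its balancer end, and otherwise away from its relay end. Out-degrees are at most $2$ and in-degrees at most $3k$. Hence $\|B\|_2\le2\sqrt{2\cdot3k}\le5\sqrt k$, proving (a).

**Elimination of helpers and balancers.** In the rest of the proof, $O(\cdot)$ hides only factors polynomial in $D$, and $k$ exceeds a suitable polynomial in $D$. For $0\le t\le1$, put

$$\gamma=k+t,\qquad\tau=1-k/\gamma=t/\gamma,\qquad\beta=\gamma-k/\gamma=k-1+t+\tau.$$

For distinct $u,v\in U$, let $\omega_{uv}=-1$ if they are adjacent. Otherwise let $\omega_{uv}$ be the number of helpers they share, divided by $\gamma$. Consider the system

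$$\beta_vz_v=\Bigl(b_v+\sum_{u\in U\setminus\{v\}}\omega_{uv}z_u\Bigr)_+\qquad(v\in U), \tag{3}$$

where

$$(\beta_v,b_v)=\begin{cases}(\beta+1/\gamma,\ \tau+1/\gamma)&\text{if }v=p_1,\\ \bigl(\beta-(k-1)/\beta,\ \tau(t+\tau)/\beta\bigr)&\text{if $v$ is balanced},\\ (\beta,\ \tau)&\text{otherwise}.\end{cases}$$

We have $k-2\le\beta_v\le k+1$ and $\sum_u|\omega_{uv}|\le D+1$. Dividing by $\beta_v$ thus turns (3) into a fixed-point equation $z=\Phi_t(z)$, where $\Phi_t$ is a contraction with constant $\rho=(D+1)/(k-2)\le\frac12$. Let $z$ be its fixed point. Note that $0\le b_v\le t^2$ at balanced nodes.

Suppose that

$$\|z\|\le\tfrac12\qquad\text{and}\qquad z_v\le\tau\ \text{ for every balanced }v. \tag{4}$$

Extend $z$ to a nonnegative vector $y$ as follows. Each balancer of $v$ gets the value $(\tau-z_v)/\beta$. Each helper gets $(1-\Sigma)/\gamma$, where $\Sigma$ is the sum of the values of its neighbors.

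Then (2) holds at helpers. At a balancer $i$ of $v$,

$$1-(By)_i=\tau-z_v+(k/\gamma)y_i=\gamma y_i.$$

At $v\in U$, substitution gives

$$1-(By)_v=b_v+\sum_u\omega_{uv}z_u+(\gamma-\beta_v)z_v,$$

whose positive part is $\gamma z_v$ by (3). By uniqueness, (4) therefore implies $z=y(\gamma)|_U$.

**The input.** Let $z^\circ$ vanish outside the tail and solve the tail equations of (3) at $t=0$. Writing $z_i^\circ$ for its value at $p_i$, with $z^\circ_{\ell+1}=0$, these equations are

$$(k-1+1/k)z_1^\circ=(1+z_2^\circ)/k,\qquad(k-1)z_i^\circ=(z_{i-1}^\circ+z_{i+1}^\circ)/k\quad(2\le i\le\ell).$$

The solution is rational and positive, with $\|z^\circ\|\le2/k^2$. Moreover, $\max_{i\ge j}z_i^\circ\le k^{-1}\max_{i\ge j-1}z_i^\circ$ for $j\ge2$. Define $\delta=z_\ell^\circ$, so that $0<\delta\le k^{-\ell}$.

Now let $t=\delta/\xi$ with $\xi\in[1,2]$. We claim that $\|\Phi_t(z^\circ)-z^\circ\|=O(t/k^2)$.

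- At a tail node, the numerator of $\Phi_t(z^\circ)$ is $O(1/k)$ and differs from its value at $t=0$ by $O(t/k)$. The denominator is at least $k-2$ and changes by $O(t)$.
- At a node of $V_0$, the value is at most $(\tau+\delta/\gamma)/\beta=O(t/k^2)$.
- At a balanced node, the value is at most $t^2\le t/k^2$.

Since $\Phi_t$ is a contraction, $\|z-z^\circ\|=O(t/k^2)$. This proves (4). Substituting in (3), we also obtain

$$\beta z_{v_0}=t/\gamma+O(t/k^2),\qquad\beta z_{v_1}=(t+\delta)/\gamma+O(t/k^2).$$

Thus $a^0=(1,1+\xi)+O(1/k)$.

**The later layers.** Assign level $2l$ to $V_l$ and level $2l-1$ to the relays of $W_l$. Let $M_j$ be the largest value of $z$ on levels at least $j$. By (3), $M_j\le t^2+\rho M_{j-1}$ for $j\ge1$.

Fix $l\ge1$ and put $\nu=\|z|_{V_{l-1}}\|$. Since $M_{2l-2}=\max(\nu,M_{2l-1})$, we get

$$M_{2l-1}\le2t^2+\rho\nu,\qquad M_{2l}\le2t^2+\rho^2\nu. \tag{5}$$

Let $r$ be the relay of $w=W_l(v,u)$. As $\omega_{ur}z_u\ge0$, equations (3) and (5) give

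$$kz_r=\omega_{ur}z_u+O(t^2+\nu/k).$$

For either sign of $w$, the construction ensures that $\omega_{ur}\omega_{rv}=wK^{-2}(1+O(1/k))$.

Now multiply equation (3) at $v\in V_l$ by $K^2k^2/\beta_v$. By (5), the bias and the relays of level $2l+1$ contribute $O(kt^2+\nu/k)$. Hence

$$(Kk)^2z_v=\Bigl(\sum_uW_l(v,u)z_u+O(kt^2+\nu/k)\Bigr)_+.$$

After rescaling, this reads $a^l=(W_la^{l-1}+e^l)_+$ with

$$\|e^l\|=O\bigl(\|a^{l-1}\|/k+(Kk)^{2l-2}k^3t\bigr).$$

Since $K\le k$ and $t\le k^{-5L}$, the last term is at most $2^{-L}/k$. A suitable choice of $P$ proves (b). ∎

## 5 Circuits and Counters

The errors of a run are relative to the size of the previous layer. Carrying a reference neuron through the network turns them into absolute errors.

**Definition 3.** A *circuit* of depth $L$ has a single input in layer $0$ and *gates* in layers $1,\dots,L$. Each gate $g$ carries an integer affine form $\varphi_g$ in the variables of the preceding layer. The circuit is *$\Lambda$-bounded* if layer sizes and absolute values of coefficients are at most the integer $\Lambda$.

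An *$\varepsilon$-evaluation on input $s$* is an assignment $X$ with $|X_{\rm in}-s|\le\varepsilon$ and $|X_g-\operatorname{clip}\varphi_g(X)|\le\varepsilon$ for every gate $g$.

**Proposition 4.** *For every $\Lambda$ and $\varepsilon\in(0,1)$ there is a positive integer $k_0$, polynomially bounded in $\Lambda/\varepsilon$, with the following property. Take a $\Lambda$-bounded circuit of depth $L$, a positive multiple $k$ of $k_0$, and $\ell\ge5L$. In time polynomial in $k,\ell$, one can construct a graph $H$ whose nodes include the gates, and a rational $\delta\in(0,k^{-\ell}]$, such that:*

*(a) $H$ has $O(k^3\ell)$ nodes and maximum degree at most $3k$, and $\|B\|_2\le5\sqrt k<k$;*

*(b) there are $\varepsilon$-evaluations $X(s)$ on input $s$, continuous in $s\in[0,1]$, such that $\operatorname{supp}y\bigl(k+\frac{\delta}{1+s}\bigr)$ contains $g$ if $\varphi_g(X(s))>\varepsilon$ and omits $g$ if $\varphi_g(X(s))<-\varepsilon$.*

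*Proof.* We define a network. For $l\ge1$, layer $V_l$ contains a reference neuron $r_l$ and two neurons $g,g'$ for each gate $g$ of layer $l$. Put $r_0=v_0$, and define the linear forms

$$R_l=a_{r_l},\qquad Y_g=a_g-a_{g'},\qquad Y_{\rm in}=a_{v_1}-2a_{v_0}.$$

Obtain $\hat\varphi_g$ from $\varphi_g$ by substituting $Y$ for $X$ and multiplying the constant term by $R_{l-1}$. The rows of $W_l$ at $r_l$, $g$ and $g'$ are $R_{l-1}$, $\hat\varphi_g$ and $\hat\varphi_g-R_{l-1}$. This network has weight $D=8\Lambda^2$.

Apply Proposition 3 with $\eta=\varepsilon/(60\Lambda^2)$ and $\xi=1+s$. This gives (a). Set $X=Y/R_l$ in layer $l$. We prove by induction that $R_l\ge2^{-l-1}$, that $\|a^l\|\le8\Lambda^2R_l$, and that the evaluation inequalities hold in layer $l$. For $l=0$, these follow from $\|a^0-(1,2+s)\|\le\eta$.

Suppose they hold for $l-1$. Then $\|e^l\|\le\eta'R_{l-1}$, where $\eta'=9\Lambda^2\eta\le\varepsilon/6$. Consequently,

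$$\frac{R_l}{R_{l-1}}=1+\epsilon_1,\qquad\frac{a_g}{R_{l-1}}=(\varphi_g(X)+\epsilon_2)_+,\qquad\frac{a_{g'}}{R_{l-1}}=(\varphi_g(X)-1+\epsilon_3)_+,$$

with $|\epsilon_i|\le\eta'$. The values $X$ in layer $l-1$ have modulus at most $2$, so $|\varphi_g(X)|\le3\Lambda^2$. The bounds on $R_l$ and $\|a^l\|$ follow, and

$$|X_g-\operatorname{clip}\varphi_g(X)|\le3\eta'/(1-\eta')\le\varepsilon.$$

The formula for $a_g$ gives the assertion about the support. Continuity follows from Proposition 2. ∎

**Definition 4.** An *$m$-counter* in an interval $J$ is a graph $H$ with nodes $g_i,\bar g_i$ for $1\le i\le m$, together with parameters $\gamma_0>\dots>\gamma_{2^m-1}$ in $J$, such that the following hold for every $j$:

- $B+\gamma_jI\succ0$;
- if $w_1\dots w_m$ is the binary expansion of $j$, then $\operatorname{supp}y(\gamma_j)$ contains $g_i$ exactly when $w_i=1$, and contains $\bar g_i$ exactly when $w_i=0$.

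A positive number is *rich* if, for every open interval $J$ containing it, there is a constant $C$ such that every $m\ge1$ admits an $m$-counter in $J$ with at most $Cm$ nodes and maximum degree at most $C$.

**Proposition 5.** *Every positive multiple $k$ of a certain absolute constant is rich, with counters satisfying $\|B\|_2\le5\sqrt k$.*

*Proof.* Let $S_0=X_{\rm in}$. For $1\le i\le m$, let layer $i$ have gates $u_i,g_i,u_i',\bar g_i$ with respective forms

$$7S_{i-1}-1,\qquad7S_{i-1}-3,\qquad7S_{i-1}-5,\qquad4-7S_{i-1},$$

and put $S_i=X_{u_i}-X_{g_i}+X_{u_i'}$. Apply Proposition 4 with $\Lambda=7$ and $\varepsilon=1/50$. Then $|S_i-T(S_{i-1})|\le3\varepsilon<\frac1{14}$, where

$$T(u)=\operatorname{clip}(7u-1)-\operatorname{clip}(7u-3)+\operatorname{clip}(7u-5).$$

At $\frac1{14},\frac5{14},\frac9{14},\frac{13}{14}$, the function $T$ takes the values $0,1,0,1$.

Say that $S_i$ *rises* on a compact interval of inputs if it is at most $\frac1{14}$ at the left end and at least $\frac{13}{14}$ at the right end. The function $S_0$ rises on $[0,1]$.

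Suppose $S_{i-1}$ rises on an interval. Take the first point where it equals $\frac5{14}$ and the last earlier point where it equals $\frac1{14}$. They bound a subinterval on which $S_{i-1}\in[\frac1{14},\frac5{14}]$. The values $\frac{13}{14}$ and $\frac9{14}$ similarly give a later, disjoint subinterval on which $S_{i-1}\in[\frac9{14},\frac{13}{14}]$.

The function $S_i$ rises on both subintervals. On the first, $\varphi_{g_i}\le-\frac12$ and $\varphi_{\bar g_i}\ge\frac32$. On the second, these two bounds are exchanged.

Induction yields disjoint intervals $J_w$, for $w\in\{0,1\}^m$, arranged in lexicographic order. On $J_w$, the support encodes $w$ as required. The parameter $\gamma=k+\delta/(1+s)$ decreases with $s$. It lies in any prescribed neighborhood of $k$ if $\ell=5m+\ell_0$ for a sufficiently large constant $\ell_0$. ∎

For these counters, all eigenvalues of $B+\gamma I$ lie within $5\sqrt k$ of $\gamma\ge k$. Exponentially many breakpoints are therefore compatible with a condition number arbitrarily close to $1$.

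## 6 Counters in a Prescribed Interval

The counters above operate near integers. Attaching the same graph to every node moves them to other parameters.

**Lemma 2.** *If $\gamma^*\ge2000$ and $\gamma^*-\sigma_0$ is rich for some $\sigma_0\in[\frac18,\frac16]$, then $\gamma^*$ is rich.*

*Proof.* Choose positive integers $p_1,p_2,\dots$ successively so that

$$\sigma_i=\gamma^*/p_i-1/\sigma_{i-1}\in[\tfrac18,\tfrac16].$$

The admissible real values of $p_i$ form an interval of length at least $\gamma^*/(24\cdot67)>1$, so this is possible. Moreover, $p_i\le\gamma^*/6$.

Let $R$ consist of independent sets $P_1,\dots,P_h$ of sizes $p_1,\dots,p_h$, with consecutive sets completely joined. Its degrees are at most $\gamma^*/3$. Write $B_R$ for its adjacency matrix. For $|\gamma-\gamma^*|<1$, define

$$\theta(\gamma)=\mathbf 1_{P_1}^\top(B_R+\gamma I)^{-1}\mathbf 1_{P_1},\qquad\kappa(\gamma)=1-\mathbf 1_{P_1}^\top(B_R+\gamma I)^{-1}\mathbf 1.$$

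Here $B_R+\gamma I\succ0$, so $\theta$ is decreasing. The Neumann series gives $\theta<1$ and $\kappa>0$, because $p_1/(\gamma-\gamma^*/3)<1$.

Eliminating $P_h,\dots,P_1$ in turn shows that

$$\theta(\gamma^*)=F_1\circ\dots\circ F_h(0),\qquad F_i(u)=\frac1{\gamma^*/p_i-u}.$$

Each $F_i$ maps $[0,1]$ into itself with Lipschitz constant at most $1/25$, and $F_i(\sigma_i)=\sigma_{i-1}$. Hence $|\theta(\gamma^*)-\sigma_0|\le25^{-h}$.

Let $J=(\gamma^*-\varepsilon,\gamma^*+\varepsilon)$ with $\varepsilon<1$, and fix $h$ with $25^{-h}<\varepsilon/2$. The function $\psi(\gamma)=\gamma-\theta(\gamma)$ has derivative at least $1$. Thus $\psi(J)$ is an open interval containing $\gamma^*-\sigma_0$.

Take an $m$-counter $H'$ in $\psi(J)$, with adjacency matrix $B'$. Form $H$ by giving each node of $H'$ its own copy of $R$ and joining it to $P_1$ in that copy. The order grows by a constant factor and the degrees remain bounded.

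If $B'+\psi(\gamma)I\succ0$, then $B+\gamma I\succ0$ by the Schur complement. The solution $y$ of (2) has entries in $[0,1/\gamma]$. Nodes in the copies of $R$ have degree less than $\gamma$, so (2) is linear there. On the copy attached to $v$, it gives

$$y=(B_R+\gamma I)^{-1}(\mathbf 1-y_v\mathbf 1_{P_1}).$$

The equation at $v$ becomes $\gamma y_v=(\kappa+\theta y_v-(B'y)_v)_+$, or equivalently

$$\psi(\gamma)y_v=\bigl(\kappa-(B'y)_v\bigr)_+.$$

On $H'$, the vector $y/\kappa$ is therefore the solution of (2) at parameter $\psi(\gamma)$. Since $\psi$ is increasing, $H$ is an $m$-counter in $J$. ∎

**Theorem 1.** *There is an absolute constant $\bar c<0$ with the following property. For every non-empty open interval $\mathcal I\subset(-\infty,\bar c)$ there is a constant $C$ such that, for every $m\ge1$, some graph $G$ satisfies:*

*(a) $G$ has at most $Cm$ nodes, and its complement has maximum degree at most $C$;*

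*(b) there are nodes $g_1,\dots,g_m$ and parameters $c_0<\dots<c_{2^m-1}$ in $\mathcal I$, all below $c^*(G)$, such that $g_i\in\operatorname{supp}x(c_j)$ if and only if the $i$-th binary digit of $j$ is $1$.*

*Proof.* Fix a rich integer $k\ge2000$ and put $\bar c=-k$. Every real number at least $1$ is a finite sum of numbers in $[\frac18,\frac16]$. By Lemma 2, every $\gamma\ge k+1$ is rich. Take an $m$-counter in $1-\mathcal I$ and apply Lemma 1. ∎

In particular, the single node $g_m$ enters the support at least $2^{m-1}$ times. Adding isolated nodes to $H$ does not affect (2) at the existing nodes. Together with Proposition 1, this gives the following.

**Corollary 1.** *Over graphs with $n$ nodes, the largest number of breakpoints and the largest number of distinct supports on the annealing path are both $2^{\Theta(n)}$.*

## 7 Application to Boolean Circuits

The binary digits produced by the counter can serve as the input of a further computation.

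**Theorem 2.** *Given a Boolean circuit $\Psi$ with $m$ inputs and $p$ outputs, one can construct in polynomial time a graph $G$ with nodes $o_1,\dots,o_p$ for which the following holds. There are $c_0<\dots<c_{2^m-1}<c^*(G)$ such that $o_i\in\operatorname{supp}x(c_j)$ if and only if the $i$-th output of $\Psi$ on the binary expansion of $j$ is $1$.*

*Proof.* Write $\Psi$ as a layered circuit of NAND gates and copy gates. Append it to the circuit of Proposition 5, using further copy gates to carry $X_{g_1},\dots,X_{g_m}$ to a common layer. Use the form $3X-1$ for a copy and $5-3X-3X'$ for a NAND. Apply Proposition 4 with $\varepsilon=1/50$ and $\ell=5L$.

The intervals $J_w$ exist as before, since their construction uses only continuity and the evaluation inequalities. On $J_w$, the value $X_{g_i}$ is within $\varepsilon$ of $w_i$.

Suppose the arguments of a new gate are within $\varepsilon$ of their Boolean values. Its form is then at most $-1+6\varepsilon$ if the correct output is $0$, and at least $2-6\varepsilon$ if it is $1$. By induction, every new gate is within $\varepsilon$ of its Boolean value, and belongs to the support exactly when that value is $1$. ∎

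**Theorem 3.** *The following problem is NP-complete. Given a graph $G$, a node $o$ and rationals $c'<c''<c^*(G)$, decide whether $o\in\operatorname{supp}x(c)$ for some $c\in[c',c'']$.*

*Proof.* The set of such $c$ is relatively open. If it is non-empty and contains neither endpoint, it contains an interval between two breakpoints. By Proposition 1 and root separation [17], this interval has length at least $2^{-n^{O(1)}}$. Hence a rational $c$ of polynomial size, together with $x(c)$, is a certificate.

For hardness, take a 3-CNF formula with $m$ variables and $q$ clauses. As in Theorem 2, carry the counter's digits to a common layer, with values $X_1,\dots,X_m$. Append three layers:

- literal gates, with form $4X_i-2$ for the $i$-th variable and $2-4X_i$ for its negation;
- clause gates, with form $2-3\Sigma$, where $\Sigma$ is the sum of the three literal values;
- a gate $o$, with form $1-2\Sigma'$, where $\Sigma'$ is the sum of all clause values.

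Apply Proposition 4 with $\varepsilon=1/(50q)$ and $\ell=5L$. Put $c'=1-k-\delta$ and $c''=1-k-\delta/2$.

If $w$ satisfies the formula, then on $J_w$ every clause value is at most $\varepsilon$. Thus $\varphi_o\ge1-2q\varepsilon>\varepsilon$, and $o$ belongs to the support.

Suppose instead that the formula is unsatisfiable, and take any $s\in[0,1]$. Declare variable $i$ true when $X_i>\frac12$. False literals have nonpositive forms, so their values are at most $\varepsilon$. A violated clause therefore has value at least $1-\varepsilon$, and all other clause values are at least $-\varepsilon$. Hence $\varphi_o\le-1+2q\varepsilon<-\varepsilon$, and $o$ is outside the support. ∎

## 8 Global Maximizers

By Proposition 2, most steps of the counter in Proposition 5 are exponentially short. Once concavity is dropped, counters can produce large jumps.

**Theorem 4.** *Let $\mathcal I\subset(-\infty,\bar c)$ be a non-empty open interval. For every $m\ge1$ there are a graph with $O_{\mathcal I}(m)$ nodes and parameters $c_0<\dots<c_{2^m-1}$ in $\mathcal I$ such that (1) has a unique global maximizer $x^j$ at $c_j$, and $\|x^{j+1}-x^j\|_1\ge3/2$ for every $j<2^m-1$.*

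*Proof.* We may assume that $\mathcal I$ is bounded. Take an $m$-counter in $1-\mathcal I$ with $n_0=O_{\mathcal I}(m)$ nodes. Add a complete bipartite graph with sides $P_0,P_1$ of size $h=3n_0+\lceil\gamma_0\rceil$. Join $g_m$ to $P_0$ and $\bar g_m$ to $P_1$.

If the sides have total values $a$ and $b$, the bipartite graph contributes to $E_\gamma$ at least

$$\frac{\gamma}{2h}(a+b)^2+\Bigl(1-\frac\gamma h\Bigr)ab-(a+b),$$

with equality exactly when $y$ is constant on each side. As $h>\gamma$, its only minimizers are $\mathbf 1_{P_0}/\gamma$ and $\mathbf 1_{P_1}/\gamma$.

The joining edges contribute nonnegative terms. At $\gamma_j$, exactly one pair of minimizers of the two parts makes these terms vanish: $y(\gamma_j)$ together with $\mathbf 1_{P_{j\bmod2}}/\gamma_j$. This pair is the unique global minimizer. Its entries are at most $1/\gamma_j$, so after normalization $P_{j\bmod2}$ has mass at least $3/4$. The other side has mass zero. ∎

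We finally consider parameters closer to zero. For a non-empty open interval $\mathcal I$, let $N_{\mathcal I}(n)$ be the largest number, over graphs with $n$ nodes, of sets that support a unique global maximizer of (1) for some $c\in\mathcal I$.

**Proposition 6.** *If $\mathcal I\subset(0,1)$, then $N_{\mathcal I}(n)\le1$. If $\mathcal I\subset(1-\sqrt2,0)$, then $N_{\mathcal I}(n)\le2^{O(\sqrt n)}$.*

*Proof.* If $S$ supports a minimizer of $E_\gamma$, the principal submatrix of $B+\gamma I$ on $S$ is positive semidefinite. For $0<\gamma<1$, this forces $S$ to be independent in $H$. The minimum is then $-|S|/(2\gamma)$, so a unique minimizer corresponds to a unique maximum clique of $G$.

For $1<\gamma<\sqrt2$, it excludes an induced path on three nodes. Thus $H[S]$ is a disjoint union of cliques, say of orders $j_1,\dots,j_r$. The minimum of $E_\gamma$ over vectors supported in such a set is

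$$-\frac12\sum_i\frac{j_i}{j_i+\gamma-1}. \tag{6}$$

Two sets with the same clique orders always tie, so neither can support a unique minimizer. The number of partitions of integers up to $n$ is $2^{O(\sqrt n)}$. ∎

Some restriction on the interval in Theorem 1 is therefore necessary. Superpolynomial growth, however, persists all the way to $c=0$. The proof uses the weighted Motzkin–Straus argument of [18].

**Theorem 5.** *There is an absolute constant $\alpha>0$ such that $N_{\mathcal I}(n)\ge2^{n^\alpha}$ for every non-empty open interval $\mathcal I\subset(-\infty,0)$ and all sufficiently large $n$, depending on $\mathcal I$.*

*Proof.* Choose coprime positive integers $a,b$ with $-a/b\in\mathcal I$, and write $c=-(a+t)/b$ with $0\le t\le1$. Implied constants may depend on $a,b$, but the exponents in polynomial bounds do not.

For a disjoint union $Q$ of cliques, let $w(Q)$ be the sum in (6). A clique of order $j$ contributes $1-(a+t)/(d+t)$, where $d=bj+a$. Call a function

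$$g(t)=\sum_d\frac{n_d}{d+t}$$

*admissible* if the $n_d$ are integers with sum zero, and each $d$ exceeds $a$ and is congruent to $a$ modulo $b$. Its *cost* is $\sum_d|n_d|d$. Separating positive and negative coefficients gives $(a+t)g=w(Q')-w(Q)$, for unions of cliques $Q,Q'$ whose total order is at most the cost.

**Prescribing values and slopes.** The Vandermonde matrix $(u^{-e})$, with $u\in\{1,b+1,2b+1\}$ and $e\in\{0,1,2\}$, is invertible. Hence there are an integer $\kappa>0$ and two integer triples $(n_u)$ whose moments $\sum_un_uu^{-e}$ are $(0,\kappa,0)$ and $(0,0,-\kappa)$. For $p>a$ with $p\equiv a\pmod b$, taking $d=pu$ gives admissible functions of cost $O(p)$ equal to

$$\kappa/p+O(t^2)\qquad\text{and}\qquad\kappa t/p^2+O(t^2).$$

Let $\Pi\ge32^m$ be the product of the first $5m$ such primes. They are $O(m^2)$ by the prime number theorem for arithmetic progressions. Take $e\in\{1,2\}$ and an integer $z$ with $|z|\le\Pi^e$. By the Chinese remainder theorem, $z/\Pi^e=\sum_pz_p/p^e$ for integers $z_p$ with $|z_p|\le5mp^e$.

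Consequently, for all integers $z,z'$ with $|z|\le\Pi$ and $|z'|\le\Pi^2$, some admissible function of cost $m^{O(1)}$ equals

$$\kappa\bigl(z/\Pi+z't/\Pi^2\bigr)+O(m^{O(1)}t^2).$$

Put $Z=\lfloor\Pi^2/2^m\rfloor$. For $0\le i,j<m$, let $g_{ij}$ be this function with $z=-2^{i+j}$, and with $z'=2^{i+1}Z$ if $i=j$ and $z'=0$ otherwise. For bits $\chi_i$, write $X=\sum_i2^i\chi_i$. For $0\le J<2^m$, put $t_J=J\Pi/Z\le2\cdot4^m/\Pi$. Then

$$\sum_{i,j}g_{ij}(t_J)\chi_i\chi_j=\frac\kappa\Pi\bigl(J^2-(X-J)^2+o(1)\bigr) \tag{7}$$

uniformly as $m\to\infty$, because $\Pi t_J^2\le4\cdot2^{-m}$. For large $m$, the unique maximizer of (7) is $X=J$.

**The graph.** Write $(a+t)g_{ij}=w(Q'_{ij})-w(Q_{ij})$. Create a *block* for every pair $(i,j)$ and every assignment of the bits $\chi_i,\chi_j$. The block is a copy of $Q'_{ij}$ if $\chi_i\chi_j=1$, and of $Q_{ij}$ otherwise.

Add $M$ isolated nodes to every block, where $M=m^{O(1)}$ is chosen so that $M/\gamma$ exceeds one plus the total order of all these copies. Form $H$ by completely joining two blocks exactly when their assignments conflict.

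Let $Y_Q$ be the total of $y$ on a block $Q$. For given totals, $E_\gamma$ has a unique minimizer, with value

$$\sum_Q\Bigl(\frac{Y_Q^2}{2w(Q)}-Y_Q\Bigr)+\sum_{\{Q,Q'\}\text{ joined}}Y_QY_{Q'}.$$

All weights $w(Q)$ exceed $1$, so this expression is strictly concave along a transfer between two joined blocks. A minimizer therefore uses pairwise unjoined blocks, with $Y_Q=w(Q)$ on each, and maximizes their total weight.

By the choice of $M$, it uses one block for each pair $(i,j)$, so it describes an assignment $\chi$. Its total weight is $(a+t)\sum_{i,j}g_{ij}\chi_i\chi_j$ plus a term independent of $\chi$. By (7), the parameters $t_J$ give $2^m$ distinct supports of unique minimizers.

The corresponding values of $c$ lie in $\mathcal I$ for large $m$. Since $H$ has $m^{O(1)}$ nodes, padding with isolated nodes completes the proof. ∎

## 9 Conclusion

The explicit description of the moving KKT point in [6] has no counterpart with polynomially many pieces for general graphs. Any method that visits every face on the annealing path needs $2^{\Omega(n)}$ steps in the worst case, even when the complement has bounded degree and the program is well conditioned.

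This is not a lower bound for heuristics with a fixed schedule, or for approximate path following. Our counters operate in exponentially short parameter windows, and Proposition 2 shows that the path is short away from $c^*(G)$.

The constants $|\bar c|$ and $C$ are large, and we have not optimized them. It remains open how close to zero an interval $\mathcal I$ can lie while $N_{\mathcal I}(n)=2^{\Omega(n)}$. We also do not know whether the annealing path can have $2^{n-o(n)}$ supports, or whether the exponent $\sqrt n$ in Proposition 6 is attained.
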